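\documentclass{amsart}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title{P1-KAN in high dimension: training depends on the parity of the number of meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In Warin's P1-KAN, each piecewise linear function uses $P$ meshes laid on the range of the preceding neuron. We ask whether training in high dimension $n$ makes use of this lattice. For gradient flow and one hidden layer, the answer depends on the parity of $P$.
Expressive power is not the issue: for every $P\ge2$, $19$ neurons with regular lattices reproduce a ReLU neuron exactly.
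If $P$ is even, or if the lattices adapt from random positions, a polynomial width suffices to interpolate a random sample.
If $P$ is odd and the lattices are regular, there is a sharp threshold at the width $e^{I_Pn}$, with an explicit $I_P\sim 9/(4P^2)$. Wide networks below it converge to the best additive fit. Above it they interpolate, but remain asymptotically additive at new points.
As an application, the function $x_1x_2$ is learned with polynomial resources when $P$ is even, and on neither side of the threshold when $P$ is odd.
\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov-Arnold networks (KANs) \cite{liu} are modeled on the superposition
\[
 \sum_{k=1}^{N}\psi_k\Big(\sum_{j=1}^n\Phi_{k,j}(x_j)\Big),\qquad x\in[0,1]^n,
\]
in which all functions of one variable are trained. The grid used for $\psi_k$ has to cover the values of the inner sum, and these change during training. The P1-KAN of Warin \cite{warin} takes piecewise linear $\Phi_{k,j}$, so that the range of the inner sum can be read from the coefficients. It then divides this range into $P$ meshes. The lattice is either regular or adapting, that is, trained.

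Warin proves universal approximation for fixed $P$ with adaptation, and for growing $P$ without it. The same distinction appears in \cite{ickan}. Ismailov \cite{ismailov} obtains universality with a fixed number of knots, for KANs whose knots are not tied to the range of a neuron.

The range of a sum of $n$ random terms has length of order $n$, while its typical values spread over a length of order $\sqrt n$. This gap is familiar in interval bound propagation \cite{shi}. In the P1-KAN it sends the data close to the midpoint of the lattice, and this midpoint is a vertex of the regular lattice only when $P$ is even. So we ask: \emph{does training move the data onto the rest of the lattice, and if not, what does the network learn?}

Existing convergence results do not answer this question:
\begin{itemize}
\item Gradient descent fits the data for wide two-layer ReLU networks \cite{du} and KANs \cite{gao}, under a condition on a limiting kernel. For the logistic loss, a polylogarithmic width suffices for KANs under a margin condition on this kernel \cite{wang}. The grids of the P1-KAN are not covered, and here the size of the kernel is what has to be determined.
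\item The closest negative result is due to Holzm\"uller and Steinwart \cite{hs}. For a class of one-dimensional distributions, ReLU networks started with zero biases keep their kinks away from the data and essentially perform a linear regression. We consider uniform data and random values for all hidden coefficients, and the obstruction is created by the dimension.
\end{itemize}

We first show that a regular lattice with any fixed $P\ge2$ reproduces every shallow ReLU network, at the price of a constant factor in the width (Theorem \ref{th:univ}). We then study gradient flow on $m$ random points, where $n\ll m\le e^{o(n)}$. With hidden coefficients of unit size, the results are the following.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Lattice & Width & Limit on the sample & At new points\\ \hline
adapting & $N\ge m^{20}$ & interpolates & not studied\\
regular, $P$ even & $N\ge m^{20}$ & interpolates & can learn $x_1x_2$\\
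regular, $P$ odd & $n\ll N\le e^{(I_P-\epsilon)n}$ & best additive fit & additive\\
regular, $P$ odd & $N\ge e^{(I_P+\epsilon)n}$ & interpolates & asymptotically additive\\ \hline
\end{tabular}
\end{center}
The last line resembles two known effects. Inner product kernels act as a linear kernel plus the identity when $m$ is of order $n$ \cite{elkaroui}, and kernels with a narrow spike interpolate while predicting like their smooth part \cite{haas}. Usual kernels capture quadratic terms once $m$ is well above $n^2$ \cite{ghorbani}. For odd $P$, the additive behavior lasts for all subexponential sample sizes.

Two tools are borrowed. The bound on the length of the trajectory is the usual one for overparameterized models \cite{oymak,chizat}. The idea of bounding a kernel from below by isolating the kink of one data point comes from \cite{liliang,allenzhu}; we combine it with Cram\'er's change of measure.

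Section \ref{sec:net} describes the networks, and Section \ref{sec:neuron} studies one random neuron. Section \ref{sec:conv} gives the convergence theorems, and Section \ref{sec:app} applies them to the error at new points.

\section{The P1-KAN Networks}\label{sec:net}
Throughout, $n\ge2$, $P\ge2$, and there is one hidden layer of $N$ neurons.

\subsection{The Network with a Regular Lattice}
Let $\Psi_0,\dots,\Psi_P$ be the hat functions of the lattice $\{p/P\}$ on $[0,1]$. For $a\in\R^{P+1}$, put $\Phi_a=\sum_pa_p\Psi_p$. Neuron $k$ has coefficients $a^k=(a^{k,1},\dots,a^{k,n})$ and computes $\sum_j\Phi_{a^{k,j}}(x_j)$. The length of its range and its relative position in this range are
\[
 W_k=\sum_{j=1}^n(\max a^{k,j}-\min a^{k,j}),\qquad
 z_k(x)=\frac1{W_k}\sum_{j=1}^n\big(\Phi_{a^{k,j}}(x_j)-\min a^{k,j}\big)\in[0,1].
\]
When all $W_k$ are positive, the network of \cite{warin} is
\[
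 F_\theta=\sum_{k=1}^N\sum_{q=0}^Pb^k_q\,h_{k,q},\qquad h_{k,q}=\Psi_q\circ z_k,\qquad\theta=(a,b).
\]
If $t$ is a vertex, the functions $1$, $z_k$ and $(z_k-t)_+$ are combinations of $h_{k,0},\dots,h_{k,P}$ with coefficients in $[0,1]$. We denote by $\A$ the space of \emph{additive} functions $\sum_j\Phi_{a^j}(x_j)$.

\subsection{The Network with an Adapting Lattice}
Each input and each hidden neuron now has its own lattice on $[0,1]$, with vertices $\sum_{r\le p}e^{y_r}/\sum_{r\le P}e^{y_r}$. The formulas above are used with the corresponding hat functions, and the vectors $y\in\R^P$ are added to $\theta$.

\subsection{Universal Approximation without Adaptation}
\begin{Theorem}\label{th:univ}
For every $P\ge2$, a ReLU network with one hidden layer of $M$ neurons coincides on $[0,1]^n$ with a P1-KAN with regular lattices and $19M$ neurons.
\end{Theorem}
\begin{proof}
Let $t=1/P$. For an array $a=(a^1,\dots,a^n)$, put
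\[
 R_a(x)=\Big(\sum_j\Phi_{a^j}(x_j)\Big)_+,\qquad \nu(a)=\sum_j\big((1-t)\min a^j+t\max a^j\big).
\]
Every ReLU neuron is some $R_a$. If $\nu(a)=0$, then $R_a$ is either zero or equal to $W(z-t)_+$, so one neuron computes it.

Fix $j$ and $B\in\R$. Let $a'$, $a''$, $a'''$ be obtained from $a$ by giving the value $B$ to $a^j_0$, to $a^j_P$, or to both. Since $\Psi_0\Psi_P=0$,
\[
 R_a=R_{a'}+R_{a''}-R_{a'''}.
\]
We call this \emph{splitting} coordinate $j$ at $B$.

Suppose that $a^1$ attains its minimum at an index other than $0$ and $P$. Split coordinate $2$ at a value so negative that the three arrays have $\nu<0$. In each of them, split coordinate $1$ at $B=\max a^1-\nu/t$. This keeps the minimum of $a^1$ and raises its maximum to $B$, so the nine arrays have $\nu=0$. Exchanging the roles of minimum and maximum, nine neurons also suffice if $a^1$ attains its maximum at an interior index.

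In the remaining case, the minimum of $a^1$ is at one end and the maximum at the other. If $\nu(a)<0$, split coordinate $1$ at $B=\max a^1-\nu(a)/t$. The array in which only the maximal end is changed has $\nu=0$. In the two others, the first coordinate attains its minimum at an interior index. This gives $1+9+9$ neurons. The case $\nu(a)>0$ is symmetric. Finally, a constant can be added to all the $b^1_q$.
\end{proof}

\begin{Remark}
Shallow ReLU networks are dense in $C^0([0,1]^n)$ \cite{leshno}. So regular lattices give universal approximation for each fixed $P\ge2$, which strengthens \cite[Theorem 2.2]{warin}. They also interpolate any $m$ distinct points with $19m$ neurons.
\end{Remark}

\subsection{The Training Problem}
We fix $P$ and let $n\to\infty$, under the following assumptions.
\begin{itemize}
\item The points $X^1,\dots,X^m$ are uniform on $[0,1]^n$, with $m/n\to\infty$ and $\log m=o(n)$. The labels $Y\in[-1,1]^m$ are arbitrary. A further uniform point $X^0$ plays no part in the training.
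\item In the initial parameter $\theta_0$, the $a^{k,j}_p$ are uniform on $[-\sigma,\sigma]$ with $\sigma\ge n^{-1/2}$. The $b^k_q$ are uniform on $[-\tau,\tau]$ with $0\le\tau\le N^{-1/2}$. With adaptation, the $y_r$ are uniform on $[-1,1]$.
\item The points and the entries of $\theta_0$ are independent.
\end{itemize}
The usual scaling $\sigma=n^{-1/2}$, $\tau=N^{-1/2}$ is included. ``With high probability'' means with probability tending to one. The positive constants $c,C$ do not depend on $n,m,N,\sigma,\tau$.

We write $\langle u,v\rangle_m=\frac1m\sum_{i=1}^mu_iv_i$, and identify a function with its values on the sample when using this product. Parameters carry the Euclidean norm, and $\|\cdot\|_2$ is the norm of $L^2([0,1]^n)$. The loss is
\[
 \Loss(\theta)=\tfrac12\|F_\theta-Y\|_m^2 .
\]
As $\E F_{\theta_0}(x)^2\le N\tau^2\le1$, the initial error $E_0=\|F_{\theta_0}-Y\|_m$ is $O_\PP(1)$.

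All parameters are trained: $\theta(s)$ is any maximal solution of $\dot\theta\in-\partial\Loss(\theta)$ starting at $\theta_0$, where $\partial$ is the Clarke subdifferential. For a locally Lipschitz function definable in an o-minimal structure, such solutions satisfy
\begin{equation}\label{eq:energy}
 \frac{d}{ds}\Loss(\theta(s))=-\|\dot\theta(s)\|^2\quad\text{for almost every }s,
\end{equation}
see \cite[Section 5]{davis}. This applies here, since $\Loss$ is built from arithmetic operations, $\min$, $\max$ and $\exp$. Moreover $\nabla_b\Loss$ exists and is continuous in $\theta$, so
\begin{equation}\label{eq:bdot}
 \dot b^k_q=-\langle F_\theta-Y,h_{k,q}\rangle_m .
\end{equation}
For $v\in\R^m$ we put $|v|_\theta^2=\sum_{k,q}\langle v,h_{k,q}\rangle_m^2$.

\begin{Proposition}\label{pr:conf}
Let $V$ be a subspace of $\R^m$ with orthogonal projection $\Pi$. Suppose that, whenever $\|\theta-\theta_0\|\le R$, all $W_k$ are positive, all $h_{k,q}$ belong to $V$, and $|v|_\theta\ge\mu\|v\|_m$ for $v\in V$. If $E_0<\mu R$, the trajectory exists for all times, has length at most $E_0/\mu$, and
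\[
 \|F_{\theta(s)}-\Pi Y\|_m\le E_0e^{-\mu^2s}.
\]
\end{Proposition}
\begin{proof}
Let $E=\|F_\theta-\Pi Y\|_m$. In the ball, $\Loss-\frac12E^2$ is constant, and $\|\dot\theta\|\ge\|\dot b\|\ge\mu E$ by \eqref{eq:bdot}. While $E>0$, \eqref{eq:energy} gives
\[
 -\dot E=\|\dot\theta\|^2/E\ge\mu\|\dot\theta\|\ge\mu^2E .
\]
If $E$ reaches $0$, the trajectory stops, again by \eqref{eq:energy}. Its length is therefore at most $E_0/\mu<R$, and it never reaches the boundary of the ball.
\end{proof}

\begin{Proposition}\label{pr:lip}
Let $K=12N^{1/n}$. The following holds with high probability. With regular lattices, if $\|\theta-\theta_0\|\le\sigma\sqrt n/K$, then all $W_k$ are positive and
\begin{equation}\label{eq:lip}
 \sup_x|z_k(x;\theta)-z_k(x;\theta_0)|\le\frac{K}{\sigma\sqrt n}\,\|a^k-a^k(0)\| .
\end{equation}
If $\|\theta-\theta_0\|\le1/K$, then
\begin{equation}\label{eq:pert}
 |v|_\theta\ge|v|_{\theta_0}-CK\|\theta-\theta_0\|\,\|v\|_m .
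\end{equation}
With adaptation, the $W_k$ remain positive on the latter ball, and \eqref{eq:pert} holds with $CK\sqrt N$ in place of $CK$.
\end{Proposition}
\begin{proof}
Initially $W_k\ge\sum_j|a^{k,j}_0-a^{k,j}_1|$, and each term divided by $\sigma$ has a density at most $1$. Hence
\begin{equation}\label{eq:W}
 \PP(W_k\le\omega n\sigma)\le(\omega n)^n/n!\le(e\omega)^n .
\end{equation}
Take $\omega=4/K$. Then all initial $W_k$ exceed $4n\sigma/K$, with probability at least $1-(e/3)^n$.

Write $z=U/W$ at $\theta_0$ and $z'=U'/W'$ at $\theta$. Both $|U'-U|$ and $|W'-W|$ are at most $2\sqrt n\|a^k-a^k(0)\|$. So $W'>0$, and the identity $z'-z=(U'-U-z'(W'-W))/W$ gives \eqref{eq:lip}. Since $\sigma\sqrt n\ge1$ and the hat functions are Lipschitz, \eqref{eq:pert} follows by summing squares over $k$.

With adaptation, the hat functions are Lipschitz in their argument and in $y\in[-2,2]^P$. Changing the input lattices moves $\Phi_{a^{k,j}}$ by at most $C\|\theta-\theta_0\|(\max a^{k,j}-\min a^{k,j})$. Thus each of the $N(P+1)$ functions $h_{k,q}$ moves by at most $CK\|\theta-\theta_0\|$.
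\end{proof}

\section{Results for One Random Neuron}\label{sec:neuron}
The function $z$ does not change when the coefficients are rescaled, so we take $\sigma=1$ in this section. Probabilities concerning the neuron are conditional on the points and on the input lattices. For $t\in[\frac12,\frac23]$ and $a$ uniform on $[-1,1]^{P+1}$, put
\[
 \xi_t(a,x)=\Phi_a(x)-(1-t)\min a-t\max a\in[-2t,2-2t].
\]
Since $\E\max a=-\E\min a=P/(P+2)$, we have
\begin{equation}\label{eq:sum}
 W\,(z(x)-t)=\sum_{j=1}^n\xi_t(a^j,x_j),\qquad \E\,\xi_t(a,x)=-(2t-1)\frac P{P+2}.
\end{equation}

All initial meshes have length at least $8\kappa$, where $\kappa=e^{-2}/(8P)$. So $\Psi_0\ge\frac78$ on $[0,\kappa]$ and $\Psi_0=0$ on $[1-\kappa,1]$. For $x\le\kappa$, the function $\xi_t(a,x)$ increases in $a_0$ with slope at least $\frac78-\frac23=\frac5{24}$. It therefore has a bounded density whenever $a$ has one. By Hoeffding's inequality, with high probability,
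\begin{equation}\label{eq:spread}
 \#\{j:\ X^i_j\le\kappa,\ X^{i'}_j\ge1-\kappa\}\ge\kappa^2n/2\quad\text{for all }i\ne i'.
\end{equation}

We use a classical form of the local limit theorem (compare \cite[Chapter VII]{petrov}).

\begin{Proposition}\label{pr:llt}
Consider at most $n$ independent variables with values in $[-2,2]$, at least $cn$ of which have a density bounded by $C$. Their sum has variance of order $n$. Its density differs uniformly by $o(n^{-1/2})$ from the Gaussian density with the same mean and variance.
\end{Proposition}
\begin{proof}
Let $\eta$ be one of the variables with bounded density, $\eta'$ an independent copy, and $\chi$ their characteristic function. The variance of $\eta$ is bounded below. Also
\[
 1-|\chi(\omega)|^2=\E\big(1-\cos\omega(\eta-\eta')\big)\ge c\min(\omega^2,1),
\]
and $\int|\chi|^2\le2\pi C$ by Plancherel's formula. So the frequencies $|\omega|\ge A/\sqrt n$ contribute at most $Ce^{-cA^2}n^{-1/2}+Ce^{-cn}$ to the Fourier inversion formula for the sum. For the other frequencies, apply Lyapunov's central limit theorem, and then let $A\to\infty$.
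\end{proof}

\subsection{The Contribution of a Vertex}
\begin{Proposition}\label{pr:kernel}
Fix $\bar\lambda\ge0$, assume \eqref{eq:spread}, and let $S_i=\sum_j\xi_t(a^j,X^i_j)$. Suppose that for each $i$ there is $\lambda_i\in[0,\bar\lambda]$ such that $M_i=\E e^{\lambda_iS_i}$ satisfies $|\E S_ie^{\lambda_iS_i}|\le2\sqrt n\,M_i$. Then, for large $n$ and all $v\in\R^m$,
\[
 \E\langle v,(z-t)_+\rangle_m^2\ge c\,m^{-5}n^{-4}\min_iM_i\,\|v\|_m^2 .
\]
\end{Proposition}
\begin{proof}
After relabeling, $|v_1|=\max_i|v_i|$ and $X^1_1\le\kappa$. Put $G=\sum_iv_i(S_i)_+$ and $\alpha_i=\Psi_0(X^i_1)$, so that $\alpha_1\ge\frac78$. We vary the single coefficient $u=a^1_0$.

Condition on $a^1_1,\dots,a^1_P$, within the event $\{a^1_1\le-\frac12,\ a^1_2\ge\frac12\}$ of probability $\frac1{16}$. For $|u|\le\frac12$ the extrema of $a^1$ do not depend on $u$, so $S_i=T_i+\alpha_iu$ with $T_i$ independent of $u$. Let $u_*=-T_1/\alpha_1$. For $\eta\le\frac15$, consider the event
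\[
 \mathcal G=\big\{|T_1|\le\tfrac14,\ \text{ and }\ |T_i+\alpha_iu_*|>\eta\text{ for all }i\ge2\big\}.
\]
On $\mathcal G$, the interval $|u-u_*|\le\eta$ lies in $[-\frac12,\frac12]$. There, $G$ is the sum of an affine function of $u$ and of $v_1\alpha_1(u-u_*)_+$. Hence $\int_{-1}^1G^2du\ge cv_1^2\eta^3$ on $\mathcal G$.

To estimate the probability of $\mathcal G$, let $\QQ$ be the law of $(a^j)_{j\ge2}$ with density proportional to $\prod_{j\ge2}\exp(\lambda_1\xi_t(a^j,X^1_j))$. Under $\QQ$ the $a^j$ are independent with bounded densities, and the mean of $T_1$ is at most $2\sqrt n+4$ in absolute value. Proposition \ref{pr:llt} gives $\QQ(|T_1|\le\frac14)\ge cn^{-1/2}$.

For $i\ge2$, use \eqref{eq:spread} to choose $j\ge2$ with $X^i_j\le\kappa$ and $X^1_j\ge1-\kappa$. Put $\rho=\alpha_i/\alpha_1\ge0$. The derivative of $T_i+\alpha_iu_*=T_i-\rho T_1$ with respect to $a^j_0$ is
\[
 \Psi_0(X^i_j)-(1-\rho)w\ge\tfrac5{24},\qquad\text{where }w\in\{0,t,1-t\}.
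\]
So $\QQ(|T_i+\alpha_iu_*|\le\eta)\le C\eta$. Taking for $\eta$ a small multiple of $m^{-1}n^{-1/2}$, we get $\QQ(\mathcal G)\ge cn^{-1/2}$.

On $\mathcal G$ we have $d\PP/d\QQ\ge e^{-5\bar\lambda}M_1$. Therefore $\E G^2\ge cv_1^2M_1m^{-3}n^{-2}$. We conclude with $\langle v,(z-t)_+\rangle_m=G/(mW)$, $W\le2n$ and $\|v\|_m\le|v_1|$.
\end{proof}

To pass from one neuron to $N$, we use the matrix Chernoff bound \cite{tropp}. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $1$, whose expectation is at least $D$ times the identity. Its least eigenvalue is at least $D/2$ with probability at least $1-me^{-D/8}$. Consequently, if $t$ is a vertex of the lattice of the neuron, possibly random, then
\begin{equation}\label{eq:chernoff}
 \E\langle v,(z-t)_+\rangle_m^2\ge\lambda_0\|v\|_m^2\ \text{ for all }v
 \quad\Longrightarrow\quad
 |v|^2_{\theta_0}\ge cN\lambda_0\|v\|_m^2\ \text{ for all }v,
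\end{equation}
with probability at least $1-me^{-N\lambda_0/8}$.

\subsection{Leaving the Central Mesh}
Let $P$ be odd and the lattices regular. The central mesh is $[1-t_P,t_P]$, where $t_P=\frac12+\frac1{2P}$. Define
\[
 \Lambda(\lambda)=\int_0^1\log\E\,e^{\lambda\xi_{t_P}(a,x)}\,dx,\qquad I_P=-\min_{\lambda\ge0}\Lambda(\lambda).
\]
The function $\Lambda$ is convex, $\Lambda(0)=0$ and $\Lambda'(0)=-1/(P+2)$. If the two coefficients adjacent to $x$ exceed $0.9$ and a third one is below $-0.9$, then $\xi_{t_P}(a,x)\ge\frac12$. So $\Lambda$ tends to infinity, its minimum is attained at some $\lambda_*>0$, and $0<I_P<\infty$.

\begin{Remark}
As $P\to\infty$, the extrema of $a$ tend to $\pm1$, while $\int_0^1\operatorname{Var}\Phi_a(x)\,dx=\frac29$. Thus $\Lambda(\lambda)=-\frac{\lambda}{P+2}+(\frac19+o(1))\lambda^2+O(\lambda^3)$, and convexity gives $I_P\sim9/(4P^2)$.
\end{Remark}

Given $t\in(\frac12,t_P)$, we say that a neuron \emph{sees} $x$ if its initial value $z(x)$ lies outside $(1-t,t)$.

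\begin{Proposition}\label{pr:ld}
There is $\gamma>0$ with the following property. For every $\delta>0$, one can choose $t\in(\frac12,t_P)$ so that, with high probability over $X^0,\dots,X^m$:
\begin{enumerate}
\item each $X^i$ is seen with probability at most $e^{-(I_P-\delta)n}$;
\item the probability of seeing both $X^0$ and one of $X^1,\dots,X^m$ is at most $e^{-(I_P+\gamma)n}$;
\item Proposition \ref{pr:kernel} applies at the vertex $t_P$, with $\min_iM_i\ge e^{-(I_P+\delta/2)n}$.
\end{enumerate}
\end{Proposition}
\begin{proof}
For a bounded function $g$, the averages $\frac1n\sum_jg(X^i_j)$ tend to $\int g$ in probability, uniformly in $i$. This follows from Hoeffding's inequality and $\log m=o(n)$. The same holds for functions of the pairs $(X^0_j,X^i_j)$, $i\ge1$. We also use that $|\xi_t-\xi_{t_P}|\le2(t_P-t)$, and that $a\mapsto-a$ changes $z$ into $1-z$.

(1) By \eqref{eq:sum}, $\PP(z(X^i)\ge t)\le\prod_j\E e^{\lambda_*\xi_t(a,X^i_j)}\le\exp\big(n(-I_P+2\lambda_*(t_P-t)+o(1))\big)$. Take $t$ close to $t_P$ and use the symmetry.

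(2) Write $\xi=\xi_{t_P}$. By the Cauchy--Schwarz inequality, for either sign,
\[
 \iint\log\E\exp\Big(\frac{\lambda_*}2\big(\xi(a,x)+\xi(\pm a,x')\big)\Big)dx\,dx'\le-I_P .
\]
Equality would require $\xi(a,x)-\xi(\pm a,x')$ to be constant in $a$ for almost all $(x,x')$. This difference is $\Phi_a(x)-\Phi_a(x')$ or $\Phi_a(x)+\Phi_a(x')-\min a-\max a$. Neither is constant when $x\ne x'$ lie in the first mesh. So both integrals are at most $-I_P-2\gamma$ for some $\gamma>0$. Apply the exponential bound of (1) to each of the four ways of seeing $X^0$ and $X^i$, and sum over $i$.

(3) Choose $\bar\lambda>\lambda_*$ with $\Lambda(\bar\lambda)>0$. The functions $\frac1n\log\E e^{\lambda S_i}$ are $2$-Lipschitz in $\lambda$, so they tend to $\Lambda$ uniformly in $i$ and in $\lambda\in[0,\bar\lambda]$. Each has an interior minimum $\lambda_i$, of value $-I_P+o(1)$, and there $\E S_ie^{\lambda_iS_i}=0$.
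\end{proof}

\section{Convergence Theorems}\label{sec:conv}
\subsection{An Even Number of Meshes, or Adaptation}
\begin{Theorem}\label{th:even}
Suppose that the lattices adapt, or that they are regular and $P$ is even. If $N\ge m^{20}$, then with high probability $\theta(s)$ converges to a network that interpolates the sample.
\end{Theorem}
\begin{proof}
Let $t$ be the vertex of index $\lfloor P/2\rfloor$ of the lattice of a neuron. In the regular case $t=\frac12$. With adaptation, $t$ is a smooth function of $y$ with nonzero gradient. It equals $\frac12$ at an interior point of $[-1,1]^P$, namely $y=0$ for even $P$ and $y=(\log2,0,\dots,0)$ for odd $P$. In all cases, $t\in[\frac12,\frac12+n^{-1/2}]$ with probability at least $cn^{-1/2}$.

For such $t$, \eqref{eq:sum} gives $|\E S_i|\le2\sqrt n$, so Proposition \ref{pr:kernel} applies with $\lambda_i=0$ and $M_i=1$. Thus \eqref{eq:chernoff} holds with $\lambda_0=cm^{-5}n^{-9/2}$. We get $|v|_{\theta_0}\ge2\mu\|v\|_m$ with $\mu=c\sqrt{N\lambda_0}$.

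By Proposition \ref{pr:lip}, $|v|_\theta\ge\mu\|v\|_m$ on a ball of radius $R=c\sqrt{\lambda_0}/K$. Since $n\le m$, the product $\mu R\ge cN^{1/2-1/n}m^{-19/2}$ tends to infinity. Proposition \ref{pr:conf} applies with $V=\R^m$.
\end{proof}

\subsection{An Odd Number of Meshes}
The lattices are now regular. We first check that the neurons span the additive functions in a stable way.

\begin{Proposition}\label{pr:add}
Suppose that $N/n\to\infty$. With high probability, whenever $\|\theta-\theta_0\|\le\sigma\sqrt n/K$ and $J$ contains all neurons but at most $N/n^2$,
\[
 \sum_{k\in J}\sum_q\langle v,h_{k,q}\rangle_m^2\ge cNn^{-2}\|v\|_m^2\qquad\text{for all }v\in\A .
\]
\end{Proposition}
\begin{proof}
Define vectors of $\R^{nP}$, indexed by $j\le n$ and $1\le p\le P$, by
\[
 \psi(x)=\big(\Psi_p(x_j)-\textstyle\int\Psi_p\big),\qquad d^k=\big((a^{k,j}_p-a^{k,j}_0)/\sigma\big).
\]
The entries of $(1,\psi)$ form a basis of $\A$, and $z_k-\int z_k=\sigma\,d^k\cdot\psi/W_k$.

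The vectors $(1,\psi(X^i))$ and the initial $d^k$ consist of independent bounded blocks. They are uniformly subgaussian, and their second moment matrices are at least $c$ times the identity. For independent copies of such a vector, the empirical second moment matrix converges in operator norm when the number of copies divided by the dimension tends to infinity \cite[Theorem 5.39 and Remark 5.40]{vershynin}. So both empirical matrices are bounded below with high probability.

Put $g=\langle v,\psi\rangle_m\in\R^{nP}$. The first lower bound gives $\langle v,1\rangle_m^2+|g|^2\ge c\|v\|_m^2$ for $v\in\A$. The second gives $\sum_k(d^k\cdot g)^2\ge cN|g|^2$ at $\theta_0$. Removing $N/n^2$ vectors of squared norm at most $4nP$ costs $o(N)|g|^2$. Passing to $\theta$ changes the matrix $(d^k)$ by $O(\sqrt n)=o(\sqrt N)$ in Frobenius norm. Hence $\sum_{k\in J}(d^k\cdot g)^2\ge cN|g|^2$ at $\theta$.

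Finally $W_k\le3n\sigma$, so $\sum_q\langle v,h_{k,q}\rangle_m^2\ge c\langle v,1\rangle_m^2+cn^{-2}(d^k\cdot g)^2$. Sum over $k\in J$.
\end{proof}

\begin{Theorem}\label{th:odd}
Let $P$ be odd, the lattices regular, and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Suppose that $\min(1,\sigma^2)N/n\to\infty$ and $N\le e^{(I_P-\epsilon)n}$. With high probability, $\theta(s)$ converges to a local minimizer of $\Loss$, whose values on the sample are those of the least squares fit of $Y$ in $\A$.
\item[(b)] Suppose that $N\ge e^{(I_P+\epsilon)n}$. With high probability, $\theta(s)$ converges to a network that interpolates the sample.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) Here $K$ is bounded. Apply Proposition \ref{pr:ld} with $\delta=\epsilon/2$. By a union bound, with high probability no neuron sees any of $X^0,\dots,X^m$.

Let $R=(t_P-t)\sigma\sqrt n/K$. By \eqref{eq:lip}, all $z_k(X^i)$ stay in the central mesh when $\|\theta-\theta_0\|\le R$. The hat functions are affine on this mesh, and $z_k\in\A$. So every $h_{k,q}$ agrees on the sample with an element of $\A$.

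Let $V$ be the space of restrictions of $\A$ to the sample. Proposition \ref{pr:add} gives $\mu=c\sqrt N/n$, and $\mu R\ge c\sigma\sqrt{N/n}\to\infty$. By Proposition \ref{pr:conf}, $\theta(s)$ converges to an interior point of the ball at which $F_\theta=\Pi Y$. This point minimizes $\Loss$ over the ball.

(b) Fix $0<\delta<\epsilon/8$ and put
\begin{equation}\label{eq:mu}
 \mu^2=Ne^{-(I_P+\delta)n}.
\end{equation}
By Propositions \ref{pr:kernel} and \ref{pr:ld}(3), \eqref{eq:chernoff} holds with $\lambda_0=cm^{-5}n^{-4}e^{-(I_P+\delta/2)n}$. So $|v|_{\theta_0}\ge2\mu\|v\|_m$ with high probability. For large $n$, we also have $\mu/K\ge e^{\epsilon n/3}$. By \eqref{eq:pert}, Proposition \ref{pr:conf} applies with $V=\R^m$ and $R=1/K$.
\end{proof}

\begin{Remark}
In case (a), a network of the same width has zero loss as soon as $N\ge19m$, by Theorem \ref{th:univ}. The failure is then due to the optimization alone.
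\end{Remark}

\section{Application to Function Approximation}\label{sec:app}
We now measure the error on the whole cube. The lattices are regular.

\subsection{Results for an Odd Number of Meshes}
Above the threshold, the labels are fitted by neurons that almost never see a new point. Interpolation therefore brings no gain over additive models.

\begin{Theorem}\label{th:test}
In both cases of Theorem \ref{th:odd}, uniformly over measurable $f:[0,1]^n\to[-1,1]$,
\[
 \inf_{s\ge0}\|F_{\theta(s)}-f\|_2\ge\min_{A\in\A}\|A-f\|_2-o_\PP(1).
\]
\end{Theorem}
\begin{proof}
Let $H_q$ be $\Psi_q$ minus the affine function that agrees with it on the central mesh. Put $\Gamma_\theta=\sum_{k,q}b^k_q\,H_q\circ z_k$, so that $F_\theta-\Gamma_\theta\in\A$. We claim that
\begin{equation}\label{eq:claim}
 \sup_{s\ge0}|\Gamma_{\theta(s)}(X^0)|\to0\quad\text{in probability.}
\end{equation}
In case (a), we have seen that this quantity is zero with high probability.

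In case (b), fix $\delta<\min(\epsilon/8,I_P/5,\gamma)$, with $t$ given by Proposition \ref{pr:ld} and $\mu$ by \eqref{eq:mu}. Let $\zeta_k$ be the supremum over $s$ and $x$ of $|z_k(x;\theta(s))-z_k(x;\theta_0)|$. By \eqref{eq:lip}, Minkowski's inequality and the bound on the length of the trajectory,
\[
 \zeta:=\Big(\sum_k\zeta_k^2\Big)^{1/2}\le KE_0/\mu=O_\PP(e^{-\epsilon n/3}).
\]
So only the set $J$ of neurons that see $X^0$ contributes to $\Gamma_{\theta(s)}(X^0)$. Let $J_0$ be the set of neurons that see no sample point. By Proposition \ref{pr:ld} and Markov's inequality, $J_0$ omits at most $N/n^2$ neurons with high probability, and
\[
 |J|=O_\PP(\mu^2e^{2\delta n}),\qquad|J\setminus J_0|=O_\PP(\mu^2e^{(\delta-\gamma)n}).
\]
We write $b(s)=b(0)+\Delta b$ and bound three contributions, uniformly in $s$.

\emph{The contribution of $b(0)$.} At time $0$ it is centered, with conditional variance at most $C|J|/N=o_\PP(1)$. It then moves by at most $C\|b(0)\|\zeta\le C\zeta$.

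\emph{The contribution of $\Delta b$ on $J\setminus J_0$.} We have $\int_0^\infty\|F_\theta-Y\|_m\,ds\le E_0\mu^{-2}$. So $|\Delta b^k_q|\le E_0\mu^{-2}$ by \eqref{eq:bdot}, and this contribution is $O_\PP(e^{(\delta-\gamma)n})$.

\emph{The contribution of $\Delta b$ on $J\cap J_0$.} Let $r=\int_0^s(F_\theta-Y)\in\R^m$, and let $\Pi$ project onto the restrictions of $\A$. For $k\in J_0$, the initial $h_{k,q}$ is additive on the sample. So \eqref{eq:bdot} gives
\[
 \Delta b^k_q=-\langle\Pi r,h_{k,q}(\cdot\,;\theta_0)\rangle_m+O(\zeta_kE_0\mu^{-2}).
\]
Proposition \ref{pr:add}, applied to $J_0$, yields
\[
 c\sqrt N\,n^{-1}\|\Pi r\|_m\le\|\Delta b\|+C\zeta E_0\mu^{-2}=O_\PP(1/\mu).
\]
As $\mu/\sqrt N\le e^{-I_Pn/2}$, this contribution is at most
\[
 C|J|\big(\|\Pi r\|_m+\zeta E_0\mu^{-2}\big)=O_\PP\big(e^{2\delta n}(ne^{-I_Pn/2}+e^{-\epsilon n/3})\big).
\]
This proves \eqref{eq:claim}.

By Fubini's theorem, with high probability there is a set $\Omega$ of measure $1-o(1)$ on which $\sup_s|\Gamma_{\theta(s)}|=o(1)$. Let $A=F_{\theta(s)}-\Gamma_{\theta(s)}$. The properties of $(1,\psi)$ used in Proposition \ref{pr:add} give $\|A\|_4\le C\|A\|_2$, so $\|A\mathbf 1_{\Omega^c}\|_2\le o(1)\|A\|_2$. Since $|f|\le1$,
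\[
 \|F_{\theta(s)}-f\|_2\ge\|(A-f)\mathbf 1_\Omega\|_2-o(1)\ge(1-o(1))\|A-f\|_2-o(1).
\]
The distance from $f$ to $\A$ is at most $1$, and the result follows.
\end{proof}

For $f(x)=x_1x_2$, the distance to $\A$ is $\|(x_1-\frac12)(x_2-\frac12)\|_2=\frac1{12}$. So no stopping time brings the error below $\frac1{12}-o_\PP(1)$.

\subsection{Results for an Even Number of Meshes}
\begin{Theorem}
Let $P$ be even, $m\ge n^9$, $N\ge m^{20}$, and $Y_i=f(X^i)$ with $f(x)=x_1x_2$. At time $T=n^4/N$, we have $\|F_{\theta(T)}-f\|_2\to0$ in probability.
\end{Theorem}
\begin{proof}
\emph{An average of neurons is close to $f$.} As in Section \ref{sec:neuron}, divide the coefficients by $\sigma$, and write $\xi=\xi_{1/2}$. Then $\xi(a,x)=\Phi_w(x)$, where $w_p=a_p-\frac12(\min a+\max a)$. The vector $w$ is centered. Its covariance is invertible, because $\min a+\max a$ is not linear when $P\ge2$. So some linear form $\ell(a)$ in $w$ satisfies $\E\ell w_p=p/P$ for all $p$. It is bounded, $\E\ell=0$, and $\E[\ell(a)\xi(a,x)]=x$.

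Let $\bar v=\int_0^1\operatorname{Var}\xi(a,x)\,dx$. For one neuron, put
\[
 \pi=\sqrt{2\boldsymbol{\pi} n\bar v}\;W\ell(a^1)\ell(a^2),\qquad f_n(x)=\E\big[\pi\,(z(x)-\tfrac12)_+\big],
\]
where $\boldsymbol\pi=3.14\ldots$. The weight satisfies $|\pi|\le Cn^{3/2}$. Write $\xi_j=\xi(a^j,x_j)$, let $v(x)$ be the variance of $S'=\sum_{j\ge3}\xi_j$, and let $G(u)=\E(u+S')_+$. Then $G''(u)$ is the density of $S'$ at $-u$. Outside a set of $x$ of exponentially small measure, at least $\kappa n/2$ coordinates are at most $\kappa$, and Proposition \ref{pr:llt} gives
\[
 G(\xi_1+\xi_2)-G(\xi_1)-G(\xi_2)+G(0)=\xi_1\xi_2\,(2\boldsymbol\pi v(x))^{-1/2}+o(n^{-1/2}).
\]
Multiply by $\ell(a^1)\ell(a^2)$ and take expectations. The last three terms on the left disappear, so $f_n(x)=(n\bar v/v(x))^{1/2}x_1x_2+o(1)$. The ratio $n\bar v/v(x)$ is bounded for these $x$ and tends to $1$ in measure. Elsewhere $|f_n|\le Cn^{3/2}$. Hence $\|f_n-f\|_2\to0$.

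\emph{A comparison network.} Let $\pi_k$ be the weight of neuron $k$ at initialization, and $B=\sum_k\Phi_{b^k(0)}(\frac12)=O_\PP(1)$. By \eqref{eq:W} and \eqref{eq:sum}, $\E(z_k(x)-\frac12)^2\le C/n$, so $\E\|F_{\theta_0}-B\|_2^2\le C/n$. Define
\[
 b^{*k}_q=b^k_q(0)+\frac1N\Big(\pi_k\big(\tfrac qP-\tfrac12\big)_+-B\Big),\qquad F^*=F_{(a(0),b^*)} .
\]
Then $\|b^*-b(0)\|^2=O_\PP(n^3/N)$. Also $F^*-(F_{\theta_0}-B)$ is an average of $N$ independent functions with mean $f_n$, so $\|F^*-f\|_2=o_\PP(1)$. As $F^*$ is independent of the sample, $\|F^*-f\|_m=o_\PP(1)$ as well.

\emph{The error on the sample.} The proof of Theorem \ref{th:even} gives $K\sup_s\|\theta(s)-\theta_0\|=o_\PP(1)$. By \eqref{eq:lip}, replacing $a(s)$ by $a(0)$ therefore changes a network with $\|b\|=O_\PP(1)$ by $o_\PP(1)$, uniformly in $x$ and $s$. In particular $e^*=F_{(a(s),b^*)}-Y$ satisfies $\eta:=\sup_s\|e^*\|_m=o_\PP(1)$. With $e=F_\theta-Y$, \eqref{eq:bdot} gives
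\[
 \frac d{ds}\|b-b^*\|^2=-2\langle e,e-e^*\rangle_m\le-\|e\|_m^2+\eta^2 .
\]
Since $\|e\|_m$ decreases, $T\|e(T)\|_m^2+\|b(T)-b^*\|^2\le\|b(0)-b^*\|^2+T\eta^2=o_\PP(T)$.

\emph{The error on the cube.} Let $h(x)$ be the vector of the initial $h_{k,q}(x)$, and $g=(b(T)-b^*)\cdot h$. Uniformly in $x$, we have $F_{\theta(T)}=F^*+g+o_\PP(1)$, so $\|g\|_m=o_\PP(1)$. As $|h|^2\le N$, the sample mean of $hh^\top$ differs from its integral by $O_\PP(N/\sqrt m)$ in Frobenius norm. Thus
\[
 \|g\|_2^2\le\|g\|_m^2+O_\PP(TN/\sqrt m)=o_\PP(1),
\]
which ends the proof.
\end{proof}

\section{Conclusion}
With one hidden layer, a regular lattice of any fixed size is universal, but its parity decides what gradient flow learns in high dimension. Passing from $4$ meshes to $5$ turns a polynomial width for interpolation into an exponential one, and even that width does not learn the product of two inputs. An even number of meshes restores interpolation at polynomial width, and so does the random adapting lattice of \cite{warin}.

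The results are asymptotic in $n$ and concern wide networks, so they do not describe the experiments of \cite{warin}, which use narrow networks and ADAM. We have not tried to reduce the polynomial exponents. The training of deeper networks and the critical widths $N=e^{(I_P+o(1))n}$ are left open.

\begin{thebibliography}{99}
\bibitem{allenzhu} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{ickan} T. Deschatre and X. Warin. Input convex Kolmogorov Arnold networks. arXiv:2505.21208, 2025.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
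\bibitem{elkaroui} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{gao} Y. Gao and V. Y. F. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov--Arnold networks. arXiv:2410.08041, 2024.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
\bibitem{hs} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{ismailov} V. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov-Arnold networks. arXiv:2604.23765, 2026.
\bibitem{leshno} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
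\bibitem{liliang} Y. Li and Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS, 2018.
\bibitem{liu} Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{shi} Z. Shi, Y. Wang, H. Zhang, J. Yi and C.-J. Hsieh. Fast certified robust training with short warmup. NeurIPS, 2021.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{wang} P. Wang, J. Zhou, P. Liznerski and M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks. arXiv:2601.22409, 2026.
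\bibitem{warin} X. Warin. P1-KAN: an effective Kolmogorov-Arnold network with application to hydraulic valley optimization. arXiv:2410.03801, 2024.
\end{thebibliography}
\end{document}
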